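# How Many Factorizations Does a Trust Region Path Need? Nearly Tight Bounds in the Shifted-Solve Model

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**How Many Factorizations Does a Trust Region Path Need?** The Euclidean trust region subproblem with $\|B\|\le1$ is to be solved to accuracy $\varepsilon\Delta^2$, either at one radius $\Delta$ or along a curvilinear path serving all radii. An algorithm may factorize $m$ adaptively chosen real shifts $B+\sigma I$. It sees $B$ only through their inertias, solves with them, and products with $B$. For exact arithmetic and dimension $n\ge\varepsilon^{-C}$, the number of solves and products needed is determined up to factors polynomial in $m$ and $\log(n/\varepsilon)$. For general symmetric $B$ it is $\varepsilon^{-1/(2m+2)}$, both for one radius and for the whole path. For positive semidefinite $B$ it is $\varepsilon^{-1/(4m+2)}$ for the path and $\varepsilon^{-1/(2^{m+2}-2)}$ for one radius. The lower bounds hold for randomized algorithms with failure probability at most $1/3$, or at most $2^{-m-2}$ in the last case.

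*AMS Subject Classifications:* 65K05, 65F15, 68Q17

*Key words:* Trust region, curvilinear path, matrix factorization, rational Krylov space, lower bound.

**Wie viele Faktorisierungen braucht ein Konfidenzbereichs-Pfad?** Für das euklidische Teilproblem wird bestimmt, wie viele Vektoroperationen bei $m$ Faktorisierungen nötig sind, bis auf logarithmische Faktoren und Potenzen von $m$. Vorausgesetzt werden exakte Arithmetik, hohe Dimension und kleine Fehlerwahrscheinlichkeit. Die Matrix ist nur über Produkte, reell verschobene Gleichungssysteme und deren Trägheit zugänglich.

## 1. Introduction

This paper is concerned with the trust region subproblem

$$(SP)\qquad \min\{\phi(w)=g^Tw+w^TBw/2:\ w\in R^n,\ \|w\|\le\Delta\},$$

where the norm is Euclidean and the symmetric matrix $B$ is scaled so that $\|B\|\le1$.

Direct solvers for (SP) factorize $B+\sigma I$ for a sequence of shifts $\sigma$ [13, 10], and they may need further factorizations whenever a step is rejected. The curvilinear methods of Bulteau and Vial [4] and of Xiao and Zhou [19] avoid this. They build one curve per iteration and read the step for every trial radius from it. The conjugate gradient path [18] used in [19] needs no factorization. The dogleg [15], two-dimensional subspace minimization [5] and the extended Krylov method [1] need one when $B$ is positive definite. All these constructions raise the same question: how well can one radius, or all radii, be served with a given number of factorizations?

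Without factorizations the answer is known. About $\varepsilon^{-1/2}$ products with $B$ are sufficient [11, 6] and necessary [14, 17] for accuracy $\varepsilon$. We know of no earlier lower bound for algorithms that may also solve shifted systems with adaptively chosen shifts and right-hand sides.

We answer the question for every number $m$ of factorizations, for algorithms that use a factorization only to obtain the inertia and to solve systems. Let $n\ge\varepsilon^{-C}$, where $C$ is an absolute constant, and allow failure probability $2^{-m-2}$. Up to factors polynomial in $m$ and $\log(n/\varepsilon)$, the number of solves and products needed is $\varepsilon^{-\alpha}$, with $\alpha$ as in Table 1.1.

**Table 1.1.** The optimal exponent $\alpha$

| | one radius | all radii |
|---|---|---|
| $B$ symmetric | $1/(2m+2)$ | $1/(2m+2)$ |
| $B$ positive semidefinite | $1/(2^{m+2}-2)$ | $1/(4m+2)$ |

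Thus, in the worst case, a whole path costs essentially no more than one step when negative curvature is possible. For convex models a path needs exponentially more factorizations than a step at the same exponent. Two further results hold in the same model. A path attaining any fixed fraction $\theta\in(0,1)$ of the optimal decrease, for condition number $\kappa$, costs about $\kappa^{1/(4m+2)}$ operations. Approximating the least eigenvalue of $B$ has exponent $1/(2m+2)$.

The lower bounds are the main contribution. The matching algorithms combine known devices: rational Krylov spaces with a few repeated poles [3], randomized Lanczos estimates [12], successive refinement of shifts [9], the hard-case step of [13], and bisection on a logarithmic scale [20]. The lower bounds start from the reduction of adaptive algorithms to block Krylov information and from matching of spectral moments. Both were used for matrix–vector products in [7]; see also [2, 8]. The new difficulty is that the algorithm chooses, from what it has seen, the poles of the rational functions it can apply. The instance therefore has to stay hidden on many scales at once.

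Section 2 describes the model and the algorithms. Section 3 analyzes their cost, and Section 4 proves the lower bounds. Throughout, $0<\varepsilon\le1/2$, $\ell=\ln(1/\varepsilon)$, $\lambda_1$ is the least eigenvalue of $B$, and $T_k$ is the Chebyshev polynomial of degree $k$.

## 2. General Model and Path Algorithms

Let $v(\Delta)=-\min\{\phi(w):\|w\|\le\Delta\}$ be the optimal decrease. A vector $s$ is an *$\varepsilon$-step* for $\Delta$ if

$$\|s\|\le\Delta,\qquad -\phi(s)\ge v(\Delta)-\varepsilon\Delta^2. \tag{2.1}$$

An *$\varepsilon$-path* assigns an $\varepsilon$-step $s(\Delta)$ to every $\Delta>0$. An *$(m,N)$-algorithm* is given $g$, $\varepsilon$ and, if one step is wanted, $\Delta$. It obeys the following rules.

**A1.** It performs at most $m$ *factorizations*. In each it names a real shift $\sigma$ and is told the inertia of $B+\sigma I$.

**A2.** It performs at most $N$ *vector operations*. In each it names any vector $y$ and obtains either $By$, or $(B+\sigma I)^{-1}y$ for a nonsingular $B+\sigma I$ that it has already factorized.

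**A3.** It has no other access to $B$. The operations may be interleaved adaptively. Exact computations and random choices, given by measurable rules, are free. A returned path must be determined without further operations.

Define

$$\mathcal K_k(\sigma,y)=\operatorname{span}\{(B+\sigma I)^{-j}y:0\le j\le k\},\qquad \mathcal K_k(\infty,y)=\operatorname{span}\{B^jy:0\le j\le k\}.$$

For a subspace $V$, let $s_V(\Delta)$ minimize $\phi$ over $\{w\in V:\|w\|\le\Delta\}$. Once $B$ has been applied to a basis of $V$, the whole path $s_V$ is known.

**Algorithm 2.1 (symmetric $B$)**

Data: $g$, $\varepsilon$, $m$, and a failure probability $\eta\in(0,1)$.

Step 1. Set $r=\varepsilon^{-1/(2m+2)}$, $k=\lceil3r\ln(48n/(\varepsilon\eta))\rceil$, $\sigma_0=\infty$ and $j=0$. Draw $z$ uniformly from the unit sphere.

Step 2. Compute the least Rayleigh quotient $\omega_j$ of $B$ on $\mathcal K_k(\sigma_j,z)$. If $j=m$, go to Step 4.

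Step 3. Set $\sigma_{j+1}=r^{-2(j+1)}-\omega_j$ and factorize $B+\sigma_{j+1}I$. If it is not positive definite, stop with failure. Otherwise increase $j$ by one and go to Step 2.

Step 4. Return $s_V$ for $V=\sum_{j=0}^m\big(\mathcal K_k(\sigma_j,g)+\mathcal K_k(\sigma_j,z)\big)$.

**Algorithm 2.2 (positive semidefinite $B$)**

Data: $g$, $\varepsilon$, $m$, and $\Delta$ if only one step is wanted.

Step 1. Set $A=m+1$ for a path and $A=2^m$ for a step. Set $r=\varepsilon^{-1/(4A-2)}$, $k=\lceil3r\ln(48/\varepsilon)\rceil$, and $\sigma_i=r^{-4i}$ for $1\le i<A$.

Step 2. For a path, factorize all the $B+\sigma_iI$. For a step, perform a binary search among the $\sigma_i$ with the test $\|(B+\sigma_iI)^{-1}g\|\le\Delta$, factorizing only at the $m$ shifts tested.

Step 3. Let $V$ be the sum of $\mathcal K_k(\infty,g)$ and the spaces $\mathcal K_k(\sigma_i,g)$ of the factorized shifts. Return $s_V$ or $s_V(\Delta)$.

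*Remark 2.1.* The curve $s_V$ is the exact optimal path of the model restricted to a subspace containing $g$. It can therefore be chosen continuous, with increasing norm and decreasing model value up to its end point, and it gives at least the Cauchy decrease. These are the basic properties required of a path in [4, 19].

## 3. Complexity Analysis

Put $\lambda_0=\max\{0,-\lambda_1\}$, and $x(\lambda)=-(B+\lambda I)^{-1}g$ for $\lambda>\lambda_0$. For a radius $\Delta$ let

$$\lambda^*=\inf\{\lambda>\lambda_0:\|x(\lambda)\|\le\Delta\},\qquad \hat\lambda=\max\{\lambda^*,\lambda_0+\varepsilon/2\}.$$

We say that $V$ *resolves* $\lambda$ if $(1+\lambda)\operatorname{dist}(x(\lambda),V)^2\le\varepsilon\|x(\lambda)\|^2/16$.

**Lemma 3.1.** *Let $V$ resolve $\hat\lambda$. If $\lambda_1<0$, let $V$ also contain a unit vector $u$ with $u^TBu\le\lambda_1+\varepsilon/2$. Then $s_V(\Delta)$ is an $\varepsilon$-step.*

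*Proof.* Write $x=x(\hat\lambda)$ and $|w|^2=w^T(B+\hat\lambda I)w$. The function $\phi(w)+\hat\lambda\|w\|^2/2-|w-x|^2/2$ is constant. Hence

$$\phi(w)+v(\Delta)\le\tfrac12\hat\lambda(\Delta^2-\|w\|^2)+\tfrac12|w-x|^2. \tag{3.1}$$

Let $y$ be the orthogonal projection of $x$ on $V$. Then $\|y\|\le\|x\|\le\Delta$, and both $|y-x|^2$ and $\hat\lambda(\|x\|^2-\|y\|^2)$ are at most $\varepsilon\Delta^2/16$.

If $\hat\lambda=\lambda^*$, then $\|x\|=\Delta$, so $w=y$ makes the right side of (3.1) at most $\varepsilon\Delta^2$. The same choice works if $\hat\lambda=\varepsilon/2$. In the remaining case $\lambda_1<0$ and $\hat\lambda=-\lambda_1+\varepsilon/2$, so $|u|^2\le\varepsilon$. Take $w=y+tu$ with $tu^Ty\ge0$ and $\|w\|=\Delta$. Then $t^2\le\Delta^2$, and the right side of (3.1) is at most $\frac12(\frac54)^2\varepsilon\Delta^2$. Q.E.D.

**Lemma 3.2.** *Let $r\ge1$, $k\ge3r\ln(48/\varepsilon)$, $\lambda>\lambda_0$ and $V\supset\mathcal K_k(\infty,g)$. Then $V$ resolves $\lambda$ in each of the following cases:*

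(a) $\lambda+\lambda_1\ge1/(2r^2)$;

(b) *$V\supset\mathcal K_k(\sigma,g)$ for a shift with $1/(2r^2)\le(\lambda+\lambda_1)/(\sigma+\lambda_1)\le2r^2$.*

*Proof.* If $\lambda\ge2$, the Neumann series approximates $x(\lambda)$ in $\mathcal K_k(\infty,g)$ with relative error at most $\lambda^{-k}$, and $(1+\lambda)\lambda^{-2k}\le3\cdot4^{-k}\le\varepsilon/16$.

Let $\lambda<2$. Put $P=B+\lambda I$ in case (a). In case (b) put
$$P=(B+\sigma I)^{-1}(B+\lambda I)=I+(\lambda-\sigma)(B+\sigma I)^{-1}.$$
In both cases $P$ is positive definite with condition number at most $5r^2$. A scaled Chebyshev polynomial $q$ of degree $k$ has $q(0)=1$ and
$$\|q(P)\|\le2e^{-2k/(\sqrt5r)}\le\varepsilon/24.$$
The vector $(I-q(P))x(\lambda)$ is a polynomial of degree less than $k$ in $P$, applied to $Px(\lambda)$. It therefore lies in $V$, and $3(\varepsilon/24)^2\le\varepsilon/16$. Q.E.D.

**Lemma 3.3.** *With probability at least $1-\eta$, Algorithm 2.1 reaches Step 4 and*

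$$\lambda_1\le\omega_j\le\lambda_1+r^{-2(j+1)}/2,\qquad 0\le j\le m. \tag{3.2}$$

*Proof.* With probability at least $1-\eta$, the component of $z$ along a fixed unit eigenvector for $\lambda_1$ has modulus at least $\eta/\sqrt n$. Assume this, and use induction on $j$.

For $j=0$ put $y(t)=1-t/2$. For $j\ge1$ put $y(t)=a/(a+t)$, where $a=\sigma_j+\lambda_1$ lies in $[r^{-2j}/2,r^{-2j}]$ by the induction hypothesis. Let $t_0=r^{-2(j+1)}/4\ge\varepsilon/4$. Then $0\le y(t)\le y(t_0)$ on $[t_0,2]$, and $y(0)/y(t_0)\ge1+1/(8r^2)$.

The vector $T_k\big(y(B-\lambda_1I)/y(t_0)\big)z$ belongs to $\mathcal K_k(\sigma_j,z)$. Since $T_k(1+1/(8r^2))\ge\frac12e^{k/(3r)}$, its Rayleigh quotient exceeds $\lambda_1$ by at most
$$t_0+8n\eta^{-2}e^{-2k/(3r)}\le2t_0.$$
This gives (3.2), and with it $\sigma_{j+1}+\lambda_1>0$ when $j<m$. Q.E.D.

**Theorem 3.1.** *Both algorithms use at most $m$ factorizations.*

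(a) *With probability at least $1-\eta$, Algorithm 2.1 returns an $\varepsilon$-path and finds $\lambda_1$ to within $\varepsilon$. It uses $O\big((m+1)\varepsilon^{-1/(2m+2)}\ln(n/(\varepsilon\eta))\big)$ vector operations.*

(b) *If $B\succeq0$, Algorithm 2.2 returns an $\varepsilon$-path with $O\big((m+1)\ell\,\varepsilon^{-1/(4m+2)}\big)$ vector operations, or an $\varepsilon$-step with $O\big((m+1)\ell\,\varepsilon^{-1/(2^{m+2}-2)}\big)$.*

(c) *If $B\succeq I/\kappa$, $0<\theta<1$ and $\varepsilon=(1-\theta)/(2\kappa)$, the path in* (b) *satisfies $-\phi(s_V(\Delta))\ge\theta v(\Delta)$ for all $\Delta$.*

*Proof.* In every case the number of vector operations is $O((m+1)k)$.

(a) Assume (3.2). For $j=m$ it supplies the vector $u$ of Lemma 3.1. For any radius, $\hat\lambda+\lambda_1\ge\varepsilon/2=r^{-2(m+1)}/2$. So either Lemma 3.2(a) applies, or
$$r^{-2(j+1)}/2\le\hat\lambda+\lambda_1<r^{-2j}/2$$
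for some $1\le j\le m$. In the latter case Lemma 3.2(b) applies with $\sigma_j$.

(b) If $\hat\lambda\ge1/(2r^2)$, use Lemma 3.2(a). Otherwise, since $\hat\lambda\ge\varepsilon/2=r^{-4A+2}/2$, the shift $\sigma_i$ nearest to $\hat\lambda$ on a logarithmic scale is within a factor $2r^2$ of it. Adding $\lambda_1\ge0$ to both numbers brings their ratio closer to one, so Lemma 3.2(b) applies if $\sigma_i$ has been factorized.

This is clear for a path. For a step, the test at $\sigma_i$ decides whether $\hat\lambda\le\sigma_i$, and a binary search tests the shifts adjacent to $\hat\lambda$ on both sides.

(c) For $\Delta\le\|B^{-1}g\|$ the minimizer $x$ has norm $\Delta$, and $v(\Delta)=x^TBx/2+\lambda^*\Delta^2\ge\Delta^2/(2\kappa)$. So (2.1) gives the assertion. For larger $\Delta$, $v$ is constant and $-\phi(s_V(\Delta))$ does not decrease. Q.E.D.

## 4. Lower Bounds

Fix an $(m,N)$-algorithm. We grant it one extra product, with which it evaluates $\phi$ at an output vector. Put

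$$p=N+1,\qquad d=4p(m+1).$$

When shifts $\sigma_1,\dots,\sigma_j$ have been named, let $Q(t)=\prod_{i\le j}(t+\sigma_i)$ and

$$\mathcal R_k=\{P/Q^k:\ P\text{ a real polynomial},\ \deg P\le k(j+1)\}.$$

These spaces contain the constants, grow with $k$ and with each new shift, and satisfy $\mathcal R_k\mathcal R_l\subset\mathcal R_{k+l}$. Every $h\in\mathcal R_{4p}$ has *degree at most $d$*, meaning that its numerator and denominator do. Whenever $h$ is evaluated on a spectrum, only those $h$ that are finite there are meant.

We shall replace the algorithm by an *observer*. This is a randomized procedure that names $m$ shifts and receives specified numerical answers, at the start and after each shift. Observers are extended arbitrarily to answers that cannot come from a matrix. We write TV for total variation distance.

**Lemma 4.1.** *Let $B=U^TDU$ and $g=U^Tz_0$, where $D$ is diagonal and $U$ is a Haar distributed orthogonal matrix. Let $z_1,\dots,z_p$ be independent standard Gaussian vectors. There is an observer, not depending on $D$ or $z_0$, that reproduces the law of the run of the algorithm from the inertias and the numbers*

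$$z_i^Th(D)z_l,\qquad h\in\mathcal R_{2p},\quad 0\le i,l\le p. \tag{4.1}$$

*Proof.* We sample $U$ only as far as it is used, in the manner of [7]. Suppose that the relations $Ua_i=b_i$ have been exposed for two orthonormal lists. Conditionally, $U$ maps a unit vector orthogonal to the $a_i$ to a uniform unit vector orthogonal to the $b_i$. The same holds for $U^T$ with the lists exchanged.

The observer stores the $a_i$ explicitly. After $t$ vector operations it stores each $b_i$ as a formal expression $\sum_{l\le t}R_l(D)z_l$ with $R_l\in\mathcal R_t$. Inner products of such expressions are given by (4.1). If $z_0\ne0$, it starts with $b_1=z_0/\|z_0\|$, a uniform unit vector $a_1$, and $g=\|z_0\|a_1$.

Let the $t$-th operation apply $R(B)$ to $y$, where $R\in\mathcal R_1$. If $y$ has a component orthogonal to the $a_i$, normalize it and append it to that list. Pair it with the normalized component of $z_t$ orthogonal to the $b_i$. This has the correct law, because the simulation has not used $z_t$ before.

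Now $R(D)Uy$ is a known formal expression. If it has a component orthogonal to the $b_i$, normalize and append that component, and pair it with a uniform unit vector orthogonal to the $a_i$. The answer $U^TR(D)Uy$ is then a known combination of the $a_i$. Q.E.D.

Let $W(b)$ denote a sum of $b$ independent matrices $yy^T$, with $y$ standard Gaussian in $R^p$. A direct computation gives $\mathbb E\|W(b)-bI\|_F\le p\sqrt{2b}$.

**Lemma 4.2.** *Let $E$ be a symmetric $p\times p$ matrix.*

(a) *If $b\ge2p+6$, then $\mathrm{TV}(W(b),W(b)+E)\le\|E\|_F/\sqrt b$.*

(b) *Let $u\ge2p+6$ be an integer, let $b$ be uniform on $\{u+1,\dots,2u\}$, and let $X=(b,W(b))$. For every integer $t$,*

$$\mathrm{TV}\big(X,X+(t,E)\big)\le\frac{|t|}{u}+\frac{\|E-tI\|_F+p\sqrt{2|t|}}{\sqrt u}.$$

*Proof.* (a) The density $f$ of $W=W(b)$ is proportional to $(\det W)^ae^{-\operatorname{tr}W/2}$ on the positive definite cone, with $a=(b-p-1)/2\ge3$. Extended by zero, it is twice continuously differentiable. We use the formula [16]
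$$\mathbb E\,W^{-2}=\frac{b-1}{(b-p)(b-p-1)(b-p-3)}\,I.$$
Integration by parts gives
$$\mathbb E(\partial_E\ln f)^2=a\,\mathbb E\operatorname{tr}(W^{-1}EW^{-1}E)\le a\,\mathbb E\operatorname{tr}(W^{-2}E^2)\le2\|E\|_F^2/b.$$
The distance in question is at most $\frac12\mathbb E|\partial_E\ln f|$, which proves (a).

(b) The first coordinates have distance at most $|t|/u$. At a common value $b$ we must compare $W(b)$ with $W(b-t)+E$. Write the sum with more terms as the other sum plus an independent $W(|t|)$, condition on $W(|t|)$, and apply (a). Q.E.D.

**Lemma 4.3.** *Let $h$ be a real rational function of degree at most $d$ with no pole in the disc $|z-e|<4\delta$, where $e$ is real. Let $\Lambda\subset[e,e+\delta]$ be finite. Then $|h(x)|\le6\max_\Lambda|h|$ in each of the following cases:*

(a) *$\Lambda$ consists of the $4d+1$ extreme points of $T_{4d}$, transplanted to $[e,e+\delta]$, and $e-\delta/(64d^2)\le x\le e$;*

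(b) *every point of $[e,e+\delta]$ is within $\delta/(64d^2)$ of $\Lambda$, and $x\in[e,e+\delta]$.*

*Proof.* Write $h=P_1/P_2$ in lowest terms with $P_2(e)=1$. Then $|1/P_2|\le2^d$ for $|z-e|\le2\delta$, and $|P_2|\le(5/4)^d$ for $|z-e|\le\delta$. By Cauchy's estimates, the Taylor polynomial $P_3$ of $1/P_2$ of degree $3d$ satisfies $|1-P_2P_3|\le(5/16)^d$ on the smaller disc. So $P=P_1P_3$ has degree at most $4d$, and $\frac12|h|\le|P|\le\frac32|h|$ there.

It remains to show that $|P(x)|\le2\max_\Lambda|P|$. In case (a), Lagrange interpolation on $\Lambda$ bounds the ratio by $T_{4d}(1+1/(32d^2))\le\cosh1$. In case (b), use Markov's inequality $\max|P'|\le32d^2\delta^{-1}\max|P|$ on $[e,e+\delta]$. Q.E.D.

These lemmas suffice for general symmetric matrices.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $n\ge\varepsilon^{-C}$. Suppose that for every symmetric $B$ with $\|B\|\le1$, an $(m,N)$-algorithm returns an $\varepsilon$-step for $g=0$, $\Delta=1$ with probability at least $1/10$. Then*

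$$N+1>\frac{\varepsilon^{-1/(2m+2)}}{1280(m+1)^2}. \tag{4.2}$$

*The same holds if the algorithm instead approximates $\lambda_1$ to within $\varepsilon$.*

*Proof.* Put $L=100(m+1)^2$ and $\varrho=1024Ld^2=(1280p(m+1)^2)^2$. Suppose that (4.2) fails, so that $\varrho^{m+1}\le1/\varepsilon$.

We construct a random $B$ with $\lambda_1<0$ for which no observer finds a number in $[\lambda_1,\lambda_1+2\varepsilon]$ with probability greater than $1/50$. This is enough. Indeed $2\phi(s)$ is such a number for an $\varepsilon$-step $s$, and so is an approximation of $\lambda_1$ increased by $\varepsilon$.

(1) *The matrix.* Let $i_1,\dots,i_{m+1}$ be independent and uniform on $\{1,\dots,L\}$, and put
$$\delta_j=\varrho^{-j},\qquad e_0=-\tfrac12,\qquad e_j=e_{j-1}-8i_j\delta_j.$$
For $0\le j\le m+1$, *level $j$* is the set $\Lambda_j$ of extreme points of $T_{4d}$ on $[e_j,e_j+\delta_j]$. Since $\sum_{i>j}8L\delta_i\le16L\delta_{j+1}$,

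$$\Lambda_i\subset[e_j-\delta_j/(64d^2),\,e_j)\qquad\text{for all }i>j. \tag{4.3}$$

Let $M=C_1d^{12}$ with a large absolute integer $C_1$, and $u_j=M^{m+2-j}$. Each node $x\in\Lambda_j$ is an eigenvalue of $D$, with an independent multiplicity $b_x$ uniform on $\{u_j+1,\dots,2u_j\}$. The total multiplicity is $d^{O(m+1)}$, which is at most $\varepsilon^{-C}$ because $d^{2(m+1)}\le1/\varepsilon$. All other eigenvalues equal $1$. Thus $\|D\|\le1$ and $\lambda_1=e_{m+1}$.

Apply Lemma 4.1 with $z_0=0$. Apart from the contribution of the eigenvalue $1$, the numbers (4.1) are the entries of $\sum_xh(x)G_x$. Here the pairs $(b_x,G_x)$ are independent and distributed as in Lemma 4.2(b). An observer who knows $\sum_xb_x$ can simulate the contribution of the eigenvalue $1$.

(2) *A sequence of games.* For $0\le j\le m$, game $j$ involves only the levels $j,\dots,m+1$. Its starting data are $e_j$ and $j$ shifts satisfying

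$$|e_j+\sigma_i|\ge4\delta_j,\qquad1\le i\le j. \tag{4.4}$$

The player names $m-j$ further shifts. At the start and after each shift, it is told:

- the sums $\sum_xh(x)G_x$ for $h\in\mathcal R_{2p}$;
- the total multiplicity;
- the total multiplicities below, at and above each $-\sigma_i$.

It wins if it outputs a number in $[e_{m+1},e_{m+1}+2\varepsilon]$. Let $\pi_j$ be the supremum of the winning probability over all players and starting data. We have to prove $\pi_0\le1/50$.

(3) *Level $j$ masks the deeper levels.* Fix starting data for game $j$, and call the levels after $j$ the *tail*. Below, $x$ ranges over $\Lambda_j$ and $y$ over the tail.

Give $\mathcal R_{2p}$, formed with the $j$ starting shifts, the inner product $\sum_xh(x)\tilde h(x)$. Take an orthonormal basis $(h_i)$ and put $k(x,y)=\sum_ih_i(x)h_i(y)$. Then $h(y)=\sum_xk(x,y)h(x)$ for every $h$ in this space. By (4.3), (4.4) and Lemma 4.3(a), we have $\sum_xk(x,y)^2\le36$. Define
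$$E_x=\sum_yk(x,y)G_y,\qquad b=\sum_yb_y.$$
By a fixed rounding rule, choose integers $t_x$ with sum $b$, each within $1$ of
$$(E_x)_{11}+\frac{b-\sum_{x'}(E_{x'})_{11}}{4d+1}.$$
Since $k(x,\cdot)\in\mathcal R_{2p}$, all the $(t_x,E_x)$ can be computed from answers for the tail alone.

Let $X'=(b'_x,G'_x)_x$ have the law of level $j$ and be independent of the tail. Put
$$X=(b'_x-t_x,\ G'_x-E_x)_x.$$
Then *the opening answers for $X$ together with the tail equal the opening answers for $X'$ alone.* For the matrix sums this is the identity $\sum_xh(x)E_x=\sum_yh(y)G_y$. For the multiplicities it follows from $\sum_xt_x=b$, since by (4.3) and (4.4) all nodes of the game lie on one side of each $-\sigma_i$.

Next we compare $(X,\text{tail})$ with the true law, which is that of $(X',\text{tail})$. Put $\Phi=\sum_y\|G_y-b_yI\|_F$ and $t^0_x=\sum_yk(x,y)b_y$. Using $\sum_xk(x,y)=1$, we get
$$|t_x^0|\le6b,\qquad\|E_x-t_x^0I\|_F\le6\Phi,\qquad|t_x-t^0_x|\le7\Phi+1.$$
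The tail has at most $2d^2$ nodes, so $b\le4d^2u_{j+1}$ and $\mathbb E\Phi\le d^3\sqrt{u_{j+1}}$. Hence
$$\mathbb E|t_x|=O(d^3u_{j+1}),\qquad \mathbb E\|E_x-t_xI\|_F=O(d^4\sqrt{u_{j+1}}).$$
Condition on the tail and apply Lemma 4.2(b) at each of the $4d+1$ nodes. The two laws are at distance $O(d^5/\sqrt M)$. For large $C_1$ this is at most $\zeta=1/(100(m+1))$.

(4) *Induction.* Run a player of game $j$ on $(X,\text{tail})$. Its winning probability changes by at most $\zeta$, and its opening answers are now independent of the tail.

If $j=m$, its output is independent of $i_{m+1}$. The possible values of $e_{m+1}$ are $8\delta_{m+1}\ge8\varepsilon$ apart. Therefore $\pi_m\le1/L+\zeta$.

If $j<m$, its next shift $\sigma_{j+1}$ is independent of the tail. Each of $\sigma_1,\dots,\sigma_{j+1}$ violates (4.4) at level $j+1$ for at most one value of $i_{j+1}$. So, except with probability $m/L$, these shifts and $e_{j+1}$ are valid starting data for game $j+1$.

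Condition on $X'$, the player's random choices and such a value of $i_{j+1}$. A player of game $j+1$ can compute the $(t_x,E_x)$, and hence $X$, from its opening answers. It can then continue the run by adding the contribution of $X$ to every answer. Thus $\pi_j\le\pi_{j+1}+m/L+\zeta$.

Summing, we obtain $\pi_0\le(m^2+1)/L+(m+1)\zeta\le1/50$. Q.E.D.

In the positive definite case the spectrum will be known, and the weights of $g$ will be hidden. We need an estimate of Bernstein–Walsh type and a signed measure with vanishing moments. We write $[c]$ for the unit mass at $c$, and $\|\cdot\|$ for the total variation norm of a signed measure.

**Lemma 4.4.** *Let $0<r\le R/(100d^2)$. Let $h$ be rational of degree at most $d$, with $|h|\le1$ on $[r,R]$ and no pole in $r/4<|z|<4R$. Then $|h(z)|\le2$ for $100d^2r\le|z|\le R/(100d^2)$. If $h$ has no pole in $|z|<4R$, the lower bound on $|z|$ may be dropped.*

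*Proof.* The function $\psi(z)=\sqrt{(z-r)/(z-R)}$ maps the complement of $[r,R]$ in the Riemann sphere conformally onto the right half-plane. Multiply $h$ by
$$\frac{\psi(z)-\psi(\pi)}{\psi(z)+\overline{\psi(\pi)}}$$
for each of its at most $d$ poles $\pi$, counting multiplicities and $\infty$. By the maximum principle, the product has modulus at most $1$.

Let $z$ be as in the statement. For a pole with $|\pi|\ge4R$ we have $|\psi(\pi)|^2\ge3/5$, while $|\psi(z)|^2\le2/(99d^2)$. For a pole with $|\pi|\le r/4$ we have $|\psi(\pi)|^2\le5r/(3R)$, while $|\psi(z)|^2\ge99d^2r/(2R)$. Only this last estimate uses the lower bound on $|z|$.

In both cases the smaller of $|\psi(z)|$ and $|\psi(\pi)|$ is at most $1/(5d)$ times the larger. Hence $|h(z)|\le\big(\frac{5d+1}{5d-1}\big)^d\le2$. Q.E.D.

**Lemma 4.5.** *For $K_0\ge14$ and an integer $J\ge1$, there is a signed measure $\tau$ with at most $(J+1)^2$ atoms, all in $[1/(K_0J^2),K_0J^2]$, such that*
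$$\|\tau-[1]\|\le42/K_0,\qquad\int d\tau=1,\qquad\int t^j\,d\tau=0\quad(1\le|j|\le J).$$

*Proof.* Let $\beta$ carry the Lagrange weights for extrapolation to $0$ from the nodes $1$ and $K_0i^2$, $1\le i\le J$. It has mass $1$, and its moments of orders $1,\dots,J$ vanish. The weight at $K_0i^2$ has modulus
$$\frac1{K_0i^2-1}\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac1{K_0i^2-1}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le\frac4{K_0i^2}.$$
So $\|\beta-[1]\|\le14/K_0$. Take for $\tau$ the image of $\beta\otimes\beta$ under $(x,y)\mapsto x/y$. Its moment of order $j$ is the product of the moments of $\beta$ of orders $j$ and $-j$. Q.E.D.

We now describe the hard positive definite instances. Given $\theta\in(0,1]$ and an integer $A\ge m+1$, put
$$H=400/\theta^2,\quad J=\lceil20\ell\rceil,\quad K=126AH^2J^2,\quad S=800d^2K,\quad a_i=S^{-2i-1}\ \ (0\le i<A).$$
The construction assumes $n\ge\varepsilon^{-8}$ and

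$$KS^{2A-1}\le1/\varepsilon. \tag{4.5}$$

In particular $a_i\ge K\varepsilon$, $p\le S\le1/\varepsilon$ and $A\varepsilon<10^{-9}$.

For $i<A-1$, *zone $i$* is the set of shifts with $a_i/S<|\sigma|<Sa_i$. Zone $A-1$ is the set $|\sigma|<Sa_{A-1}$. The zones are disjoint.

Take $\tau$ from Lemma 4.5 with $K_0=126AH$, and let $\tau_c$ be its image under $t\mapsto ct$. For $c\in\{a_i,a_i/H\}$, the atoms of $\tau_c$ lie in $[a_i/K,Ka_i]$. Put
$$\rho_i=\big|\tau_{a_i}-[a_i]\big|+\big|\tau_{a_i/H}-[a_i/H]\big|.$$
For both values of $c$,

$$\rho_i\ \text{ and }\ \tau_c+\rho_i-[c]\ \text{ are nonnegative, each of mass at most }1/(AH). \tag{4.6}$$

Let $\Gamma$ be the set of integer powers of $1+1/(1000d^2)$ that lie in $[a_{A-1},1]$. Then $d<|\Gamma|\le1+2000d^2\ell\le1/\varepsilon$. Let $\Sigma$ consist of $\Gamma$ and the atoms of all $2A$ measures $\tau_c$. Thus $\Sigma\subset[\varepsilon,1]$ and $|\Sigma|\le2/\varepsilon$. Fix a diagonal $D$ with spectrum $\Sigma$ in which every multiplicity is at least $5\varepsilon^{-6}$.

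Given a nonnegative measure $\mu^0$ on $\Sigma$, put

$$\mu=\mu^0+\sum_{x\in\Gamma}\varepsilon^{10}(\varepsilon^{-1}+\xi_x)[x], \tag{4.7}$$

where the $\xi_x$ are independent standard Gaussians. By Chebyshev's inequality, the event that all $|\xi_x|\le1/\varepsilon$ has probability at least $1-\varepsilon$. We call it the *regular event*. On it, the added measure is nonnegative and has mass at most $2\varepsilon^8$.

On the regular event, let $z_0$ have the entry $\sqrt{\mu(\{x\})}$ in the first coordinate of each eigenspace $x$, and zeros elsewhere. Otherwise let $z_0=0$. Define $B$ and $g$ as in Lemma 4.1. On the regular event, Lagrange duality gives

$$0\le2v(\Delta)-\min_{\lambda\ge0}\left\{\int\frac{d\mu^0(t)}{t+\lambda}+\lambda\Delta^2\right\}\le2\varepsilon^7. \tag{4.8}$$

**Lemma 4.6.** *Assume* (4.5) *and $n\ge\varepsilon^{-8}$.*

(a) *There is an observer, not depending on $\mu^0$, that is told only the integrals $\int h\,d\mu$, $h\in\mathcal R_{4p}$, and reproduces the run of the algorithm to within $2\varepsilon$ in total variation.*

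(b) *Let $\mu^0=\mu'+w\,t^q\tau_c$, where $c\in\{a_i,a_i/H\}$, $q\in\{1,2\}$ and $0<w\le1/\varepsilon$. Stop the observer, before it is answered, when it first names a shift in zone $i$. Define the* ideal run *in the same way, except that in every answer $\int t^qh\,d\tau_c$ is replaced by the coefficient of $z^{-q}$ in the Laurent series of $h$ on $|z|=a_i$. Then the two stopped runs are within $\varepsilon/2$ in total variation.*

*Proof.* (a) The inertias are known in advance. On the regular event, the numbers (4.1) are given by
$$\int h\,d\mu,\qquad\sum_xh(x)\sqrt{\mu(\{x\})}\,y_x,\qquad\sum_xh(x)(y_xy_x^T+W_x).$$
Here the $y_x$ are standard Gaussian in $R^p$, each $W_x$ has a law $W(b)$ with $b\ge4\varepsilon^{-6}$, and all of them are independent. By Lemma 4.2(a), applied conditionally on the $y_x$, deleting the terms $y_xy_x^T$ changes the joint law by at most $|\Sigma|\,p\,\varepsilon^3/2\le\varepsilon$.

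After the deletion, the observer can generate the third family itself. Given $\mu$, the second family consists of $p$ independent centered Gaussian processes with covariance $\int h\tilde h\,d\mu$, where $h\tilde h\in\mathcal R_{4p}$. The observer extends these processes by Gaussian conditioning whenever a shift enlarges $\mathcal R_{2p}$. The complement of the regular event costs a further $\varepsilon$.

(b) Let $h\in\mathcal R_{4p}$ occur before the stop, and suppose $\|h\|_\Gamma^2:=\sum_{x\in\Gamma}h(x)^2=1$. Put $R=Sa_i/4$. Put $r=4a_i/S$ if $i<A-1$, and $r=a_i$ otherwise.

Lemma 4.3(b), applied to the intervals $[e,9e/8]\subset[r,R]$, gives $|h|\le6$ on $[r,R]$. Lemma 4.4 then gives $|h|\le12$ on the annulus $a_i/(2K)\le|z|\le2Ka_i$. So the Laurent coefficients $\gamma_j$ of $h$ satisfy
$$|\gamma_j|t^j\le12\cdot2^{-|j|}\qquad\text{for }t\in[a_i/K,Ka_i].$$
By Lemma 4.5, the terms with $|j|\le J-2$ contribute exactly $\gamma_{-q}$ to $\int t^qh\,d\tau_c$. We also have $\|\tau_c\|\le2$, $t\le1$ on its atoms, and $2^{-J}\le\varepsilon^{13}$. Hence the true and ideal answers differ by a linear functional $\chi$ with

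$$|\chi(h)|\le192\,w\,2^{-J}\|h\|_\Gamma\le\varepsilon^{11}\|h\|_\Gamma. \tag{4.9}$$

Fix the observer's random choices. As its space of functions grows, extend a basis $h_1,h_2,\dots$ that is orthonormal for $\|\cdot\|_\Gamma$. Given the earlier answers, the answer for $h_l$ is Gaussian with standard deviation $\varepsilon^{10}$ in both runs, and the two means differ by $\chi(h_l)$.

By (4.9), $\sum_l\chi(h_l)^2\le\varepsilon^{22}$ along every stopped run. The chain rule bounds the Kullback–Leibler divergence by $\varepsilon^2/2$, and Pinsker's inequality finishes the proof. Q.E.D.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that the following holds for $n\ge\varepsilon^{-8}$. Consider an $(m,N)$-algorithm with one of the guarantees below, valid for every $g$ and every $B$ with $\varepsilon I\preceq B\preceq I$.*

(a) *Let $0<\theta\le1$. Suppose that with probability at least $2/3$ it returns a path satisfying*

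$$\|s(\Delta)\|\le\Delta,\qquad-\phi(s(\Delta))\ge\theta v(\Delta)-\varepsilon\Delta^2\qquad\text{for all }\Delta>0. \tag{4.10}$$

*Then $N+1\ge c_0\,\theta^4\ell^{-4}\varepsilon^{-1/(4m+2)}$.*

(b) *Suppose that it returns an $\varepsilon$-step for $\Delta=1/2$ with failure probability at most $2^{-m-2}$. Then*
$$N+1\ge c_0\,\ell^{-4}\varepsilon^{-1/(2^{m+2}-2)}.$$
*With failure probability at most $1/3$, the same bound holds with $2^{m+4}$ in place of $2^{m+2}$.*

*Proof.* In (a) take $A=m+1$. In (b) take $\theta=1$, and $A=2^m$ or $A=2^{m+2}$ respectively. In each case the assertion reads
$$p\ge c_0\theta^4\ell^{-4}\varepsilon^{-1/(4A-2)}.$$
For small $c_0$ this is trivial if $A>\ell$, so let $A\le\ell$. If (4.5) fails, then $800d^2K^2>\varepsilon^{-1/(2A-1)}$. The assertion then follows from $K=O(\theta^{-4}\ell^3)$ and $d\le4p\ell$. It remains to derive a contradiction from (4.5).

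(a) Choose each $c_k$ independently and uniformly from $\{a_k,a_k/H\}$, and put
$$\mu^0=\sum_{k=0}^{m}H^k\,t\,(\tau_{c_k}+\rho_k),\qquad\Delta_i^2=H^i/a_i.$$
Note that $H^k\le1/\varepsilon$. We first show that, on the regular event, the decrease attained at $\Delta_i$ reveals $c_i$.

If $c_i=a_i$, then (4.6) and (4.8) give
$$2H^{-i}v(\Delta_i)\ge\min_{\lambda\ge0}\left\{\frac{a_i}{a_i+\lambda}+\frac\lambda{a_i}\right\}=1.$$
A path satisfying (4.10) therefore attains a decrease of at least $H^i(\theta/2-1/K)>\theta H^i/4$.

If $c_i=a_i/H$, insert $\lambda=a_i/\sqrt H$ in (4.8) and divide by $H^i$. The contributions are bounded as follows:

- the term $\lambda\Delta_i^2$ gives $H^{-1/2}$;
- the index $k=i$ gives at most $H^{-1/2}+H^{-1}$;
- the indices $k<i$ give at most $2\sum_{l\ge1}H^{-l}\le4/H$;
- the indices $k>i$, for which $t\le Ka_k$, give at most $2K\sqrt H\sum_{l\ge1}(H/S^2)^l\le H^{-1/2}$;
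- the error in (4.8) gives at most $H^{-1/2}$.

Hence $v(\Delta_i)\le\frac92H^{i-1/2}<\theta H^i/4$.

There are $m$ shifts and $m+1$ disjoint zones. When the algorithm ends, let it name the first zone $i$ containing no shift. Let it then evaluate $\phi(s(\Delta_i))$ and guess $c_i$ by comparing the decrease with $\theta H^i/4$. The guess is right with probability at least $2/3-\varepsilon$. So the observer of Lemma 4.6(a) is right with probability at least $2/3-3\varepsilon$.

On the other hand, fix $i$ and the $c_k$ with $k\ne i$, and apply Lemma 4.6(b) with $q=1$. A run that names $i$ is not stopped, and the ideal run does not depend on $c_i$. Therefore
$$\mathbb P(\text{names }i\text{ and guesses right})\le\tfrac12\mathbb P(\text{names }i)+\varepsilon.$$
Averaging over the other $c_k$ and summing over $i$ gives a success probability of at most $1/2+A\varepsilon$. This is a contradiction.

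(b) Choose $i$ uniformly from $\{0,\dots,A-1\}$ and $c$ uniformly from $\{a_i,a_i/H\}$. Put
$$\rho=\sum_k\rho_k,\qquad\nu=\tau_c+\rho,\qquad\mu^0=t^2\nu.$$
By (4.6), $\nu-[c]$ is nonnegative with mass at most $1/400$. We have $t^2/(t+\lambda)=t-\lambda t/(t+\lambda)$ and $\int t\,d\tau_c=0$. So the minimum in (4.8), for $\Delta=1/2$, equals $\int t\,d\rho-Y$, where
$$Y=\max_{\lambda\ge0}\ \lambda\left(\int\frac{t}{t+\lambda}\,d\nu-\frac14\right).$$
Taking $\lambda=c$ shows that $Y\ge c/4$. Since $\lambda c/(c+\lambda)\le c$, we also have $Y\le c$.

On the regular event, an $\varepsilon$-step $s$ yields the number $\int t\,d\rho+2\phi(s)$, which is within $\varepsilon\le a_i/K$ of $Y$. Take this number as the output. It exceeds $a_i/8$ if $c=a_i$, and is below $a_i/8$ if $c=a_i/H$.

Apply Lemma 4.6(b) with $q=2$. The ideal run for $i$ does not depend on which value $c$ takes. When it is not stopped, its output is therefore on the wrong side of $a_i/8$ with conditional probability at least $1/2$.

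The coefficient used in the ideal answers is the sum of the residues of $zh(z)$ inside $|z|=a_i$. It depends on $i$ only through the comparisons $|\sigma|<a_i$ for the shifts named so far. Fix $\xi$ and the observer's random choices. The ideal runs for all $i$ then follow a single binary tree of depth $m$. This tree contains at most $2^m-1$ shifts, and each lies in at most one zone. So the ideal run is stopped for at most $2^m-1$ values of $i$.

Allowing for the errors in Lemma 4.6 and for the irregular event, the algorithm fails with probability at least
$$\frac12\left(1-\frac{2^m-1}{A}\right)-4\varepsilon.$$
This exceeds $2^{-m-2}$ for $A=2^m$, and it exceeds $1/3$ for $A=2^{m+2}$. Q.E.D.

Theorems 3.1, 4.1 and 4.2 establish Table 1.1. They also determine the number of factorizations when vector operations are scarce.

**Theorem 4.3.** *Fix $b>2$ and a sufficiently large constant $C$. Let $n=\lceil\varepsilon^{-C}\rceil$, and allow $\ell^b$ vector operations and failure probability $1/3$. As $\varepsilon\to0$, the least sufficient number of factorizations is:*

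(a) *$\Theta(\ell/\ln\ell)$ for an $\varepsilon$-step or an $\varepsilon$-path with symmetric $B$, and for an $\varepsilon$-path with $B\succeq0$;*

(b) *$\log_2(\ell/\ln\ell)+O(1)$ for an $\varepsilon$-step with $B\succeq0$.*

*Proof.* It suffices to consider $m\le\ell$. Let $\alpha$ be the exponent in Table 1.1. By Theorem 3.1, the budget is sufficient for small $\varepsilon$ if $\alpha\ell\le\frac12(b-2)\ln\ell$. By Theorems 4.1 and 4.2, it is sufficient only if $\alpha\ell=O(\ln\ell)$. Solving for $m$ gives both statements. Q.E.D.

## 5. Concluding Remarks

In the model A1–A3 and in high dimension, the exponents in Table 1.1 cannot be improved by any choice of shifts or right-hand sides, or by the use of inertia. For a path attaining a fixed fraction of the optimal decrease at condition number $\kappa$, take $\varepsilon=1/\kappa$ in Theorem 4.2(a) and compare with Theorem 3.1(c). Up to logarithmic factors, such a path costs $\kappa^{1/2}$ vector operations with no factorization, $\kappa^{1/6}$ with one, and $\kappa^{1/10}$ with two. The single factorization in Algorithm 2.2 uses a shift of order $\kappa^{-2/3}$, whereas dogleg and extended Krylov constructions factorize $B$ itself.

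The lower bounds do not cover methods that inspect the entries of $B$ or of its factors, or that factorize matrices other than real scalar shifts. For example, they exclude the condition estimator in [13], and they do not conflict with arithmetic bounds, such as that of [20], which allow $O(n^3)$ work on the entries. Three questions remain open: the exact logarithmic factors, the optimal exponent for a fixed fraction of the decrease at a single radius, and the corresponding trade-offs for the non-Euclidean norms admitted in [19].
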